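\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb F}
\newcommand{\RR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\fl}{fl}

\title{On the precision needed by the arrowhead method\\
for polynomials with only real distinct roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jakov\v{c}evi\'{c} Stor and Slapni\v{c}ar compute the roots of a real-rooted
polynomial from Fiedler's arrowhead matrix, formed in twice the working
precision. Their method is forward stable under conditioning hypotheses. We ask
what precision it needs without them. For degree $n\le t$ and $t$-bit
coefficients whose exponents span a range $O(t)$, the worst case is
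$\Theta(t\sqrt n)$ bits. For fixed degree, large $t$ and roots in $[1/4,1]$, it
is $\sqrt{2n}+O(1)$ times the working precision. The lower bounds concern
actual rounding to nearest. They hold for all interlacing nodes, provided that
no node already approximates a root to the requested accuracy. With
unrestricted degree and exponents, the lower bound reaches $\Omega(t^{5/3})$
bits. For positive roots, however, the conditioning cannot deteriorate
indefinitely: there are only $O(t)$ roots in each octave, and a coefficientwise
backward error of $2^{-O(t^2)}$ ensures working accuracy, whatever the degree
and the exponents. We also give an IEEE double precision polynomial of degree
11 on which the method, with its recommended nodes, loses half of the digits
even when the matrix is formed in quadruple precision.
\end{abstract}

\section{Introduction and Preliminaries}\label{sec:intro}

A polynomial can be stored exactly and still have roots that are very sensitive
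to rounding errors, as Wilkinson's examples show \cite{Wil84}. The usual remedy
is to carry out part of the computation in higher precision. We study how high
this precision must be for a method based on the following theorem.

\begin{theorem}[{Fiedler \cite[Theorem 3]{Fie90}}]
Let $u(x)=\sum_{k=0}^n a_kx^k$ be monic with real roots $\lambda_i$, and let
\begin{equation}\label{interlace}
\lambda_1<d_1<\lambda_2<\dots<d_{n-1}<\lambda_n .
\end{equation}
Put $D=\operatorname{diag}(d_1,\dots,d_{n-1})$, $v(x)=\prod_j(x-d_j)$, and
\[
\alpha=-a_{n-1}-\sum_jd_j,\qquad \zeta_j=\sqrt{-u(d_j)/v'(d_j)},\qquad
z=(\zeta_1,\dots,\zeta_{n-1})^\top .
\]
Then the $\lambda_i$ are the eigenvalues of the real symmetric matrix
$A=\left[\begin{smallmatrix}D&z\\ z^\top&\alpha\end{smallmatrix}\right]$.
\end{theorem}

Let $\F_t=\{M2^e: M,e\in\mathbb Z,\ |M|<2^t\}$ be the working floating-point
numbers, and let $\eps=2^{-t}$. We write $\log$ for $\log_2$, and
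\[
\tilde u(x)=\sum_k|a_k||x|^k,\qquad \cond(u,x)=\tilde u(x)/|u(x)| .
\]
Let $\RR(n,t)$ be the set of monic polynomials of degree $n\ge2$ with
coefficients in $\F_t$ and real, distinct, nonzero roots. The \emph{range} $E$
of $u$ is the logarithm of the ratio of the largest to the smallest nonzero
$|a_k|$.

Jakov\v{c}evi\'{c} Stor and Slapni\v{c}ar \cite{JS15} form $A$ with $2t$ bits
and then apply the eigensolver of \cite{JSB15}. They obtain every root to
almost full accuracy under hypotheses which include $\cond(u,d_j)\le1/\eps$ for
all $j$. One might hope to remove these hypotheses by choosing the nodes $d_j$
well, or by using $3t$ or $4t$ bits. Indeed, the obvious bad inputs are not
available: $(x-1)^n$ has no interlacing nodes, and rounding the coefficients of
a polynomial with a tight cluster of real roots generally scatters the cluster
into the complex plane.

In this paper we prove the following. The lower bounds assume that no node
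already has the accuracy asked of the output.
\begin{enumerate}
\item No fixed multiple of the working precision is enough. For large $n\le t$,
there are inputs of range $E\le26t$ that need $\Omega(t\sqrt n)$ bits to get
even half of the digits right. There are also such inputs on which $2t$ bits
give only $O(t/n+\log^3t)$ correct bits. With larger degree and range, the
lower bound reaches $\Omega(t^{5/3})$ (Theorem \ref{thm:lower}).
\item If $E=O(t)$, then $O(t\sqrt n)$ bits give full accuracy for all
interlacing nodes in $\F_t$ (Theorem \ref{thm:range}). For fixed $n$, large $t$
and roots in $[1/4,1]$, the required multiple of $t$ lies between
$\sqrt{2n}-3/2$ and $\sqrt{2n}+3$ (Theorem \ref{thm:fixed}).
\item If the roots are positive, the length of the mantissa alone bounds their
sensitivity. As a result, $O(t^2+\log n)$ bits give full accuracy for every
range, provided that $\prod_j d_j/\lambda_j\le n^{O(1)}$
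(Theorem \ref{thm:positive}).
\end{enumerate}

Analyses of root finding in extended precision usually treat the condition
number as a parameter \cite{Gra08,CG22,IM23}, or raise the precision adaptively
\cite{BR14}. The closest worst-case results that we know concern integer
polynomials. Mahler \cite{Mah64} bounded clusters of roots by means of the
discriminant, and Theorem \ref{thm:range} is an application of his idea.
Bugeaud and Dujella \cite{BD14} give explicit clusters. Beresnevich, Bernik and
G\"otze \cite{BBG10,BBG15} prescribe clusters by the geometry of numbers, and
the lower bound in Theorem \ref{thm:fixed} rests on one of their lemmas. These
constructions fix the degree, let the height grow, and do not require all roots
to be real. Our main results, Theorems \ref{thm:positive} and \ref{thm:lower},
use different arguments and are uniform in the degree.

The paper is organized as follows. Section \ref{sec:alg} specifies the
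algorithm. Section \ref{sec:A} relates its error to the position of the roots.
Sections \ref{sec:range} and \ref{sec:positive} give the upper bounds, and
Sections \ref{sec:lower} and \ref{sec:fixed} give the lower bounds.
Section \ref{sec:example} contains an example in IEEE arithmetic.

\section{The algorithm}\label{sec:alg}

Let $u\in\RR(n,t)$. We call the nodes $D$ \emph{admissible} if they belong to
$\F_t$ and satisfy (\ref{interlace}). Throughout, the extended precision $T$ is
an integer with $T\ge t$ and $2^T\ge8n$.

\medskip
\noindent\textbf{Algorithm 1.} In steps 1--3, every operation is rounded to
nearest in $\F_T$.
\begin{enumerate}
\item Compute $s_j\approx u(d_j)$ by Horner's rule, and
$v_j\approx\prod_{i\ne j}(d_j-d_i)$.
\item Compute $\hat\zeta_j\approx\sqrt{\max(0,-s_j/v_j)}$.
\item Compute $\hat\alpha\approx-a_{n-1}-\sum_jd_j$.
\item Return the exact eigenvalues $\hat\lambda_1\le\dots\le\hat\lambda_n$ of
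the arrowhead matrix $\hat A$ with entries $d_j$, $\hat\zeta_j$, $\hat\alpha$.
\end{enumerate}
The error of the algorithm is
\[
\err(u,D,T)=\max_i|\hat\lambda_i-\lambda_i|/|\lambda_i| .
\]

Nodes that approximate the roots already contain the answer, so we exclude them
from the lower bounds. Admissible nodes are \emph{$\gamma$-distant} if
$|d_j-\lambda_i|>\gamma|\lambda_i|$ for all $i,j$. We say that \emph{$T$ bits
fail for $u$ at accuracy $\gamma$} if $\gamma$-distant nodes exist and
$\err(u,D,T)>\gamma$ for every $\gamma$-distant $D$.

Two choices of nodes are proposed in \cite[\S3.3]{JS15}: the critical points of
$u$, and the reciprocals of the critical points of $x^nu(1/x)$. We call them the
\emph{first} and \emph{second recommended nodes}.

\begin{remark}
For $T=2t$, steps 1--3 are those of \cite{JS15}, except that a negative
radicand is replaced by zero. Step 4 grants the method a perfect eigensolver.
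The failure statements concern this algorithm in $\F_T$. They are not lower
bounds for arbitrary programs, which can simulate any precision.
\end{remark}

\section{Precision required by the algorithm}

We use two elementary properties of floating-point numbers.
\begin{itemize}
\item[(F1)] A nonzero $a\in\F_t$ is an integer multiple of a power of two that
exceeds $2^{-t}|a|$.
\item[(F2)] Distinct $a,a'\in\F_t$ satisfy $|a-a'|\ge2^{-t}\max(|a|,|a'|)$.
\end{itemize}

Distances below the requested accuracy should not count towards the condition
number. For $b\ge1$ we therefore define
\[
\chi(x,y)=\frac{|x-y|}{|x|+|y|}\le1,\qquad
\kappa_b(u)=\sup_{x\in\mathbb C}\ \prod_{i=1}^n
\min\Bigl(2^b,\frac1{\chi(x,\lambda_i)}\Bigr).
\]
Since $\tilde u(x)\le\prod_i(|x|+|\lambda_i|)$, we have
$\cond(u,x)\le\kappa_b(u)$ whenever $\chi(x,\lambda_i)\ge2^{-b}$ for all $i$.
Hence, if each coefficient of $u$ is changed by a relative amount less than
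$1/\kappa_b(u)$, every root $x$ of the new polynomial satisfies
$\chi(x,\lambda_i)<2^{-b}$ for some $i$.

\subsection{Accuracy of $\hat A$}\label{sec:A}

Let $D$ be admissible, and put $\kappa=\kappa_{t+1}(u)$,
$\tau=(\kappa2^{-T})^{1/2}\ge2^{-T}$ and $\Lambda=\max_i|\lambda_i|$. Horner's
rule commits at most $2n$ rounding errors. At most $2n-1$ more enter
$\hat\zeta_j^2$, counting the square root twice. Standard error analysis
\cite[Lemma 3.1 and \S5.1]{Hig02} gives
\begin{equation}\label{standard}
|\hat\zeta_j^2-\zeta_j^2|\le8n2^{-T}\frac{\tilde u(d_j)}{|v'(d_j)|},\qquad
|\hat\alpha-\alpha|\le4n^2\tau\Lambda .
\end{equation}
Replacing a negative radicand by zero only reduces the first error.

Fix $j$ and put
$M_i=\max\bigl(|d_j-\lambda_i|,\frac\eps2(|d_j|+|\lambda_i|)\bigr)$, so that
$\tilde u(d_j)\le\kappa\prod_iM_i$. For $i<j$, the root $\lambda_{i+1}$ lies
between $d_i$ and $d_j$, so (F2) gives $M_{i+1}\le d_j-d_i$. Likewise,
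$M_i\le d_i-d_j$ for $j<i<n$. Thus $M_2\cdots M_{n-1}\le|v'(d_j)|$, and
\begin{equation}\label{dzeta}
|\hat\zeta_j-\zeta_j|\le|\hat\zeta_j^2-\zeta_j^2|^{1/2}\le\tau\sqrt{8nM_1M_n}.
\end{equation}
As $M_i\le2\Lambda$, we obtain $\|\hat A-A\|_2\le(6n+4n^2)\tau\Lambda$. By
Weyl's inequality, this bounds every $|\hat\lambda_i-\lambda_i|$.

If the roots are positive, more can be said. Then $A$ is positive definite,
$M_1\le d_j$ and $M_n\le\lambda_n$. Put $K=\prod_{j<n}d_j/\lambda_j\ge1$. Using
$\zeta_j^2\le\alpha d_j\le\lambda_nd_j$, we find
\[
(A^{-1})_{nn}=\frac{\det D}{\det A}=\frac K{\lambda_n},\qquad
(A^{-1})_{jj}=\frac1{d_j}+\frac{\zeta_j^2}{d_j^2}(A^{-1})_{nn}\le\frac{2K}{d_j}.
\]
A vector with $y^\top Ay=1$ has $y_i^2\le(A^{-1})_{ii}$. So (\ref{standard})
and (\ref{dzeta}) give
\[
|y^\top(\hat A-A)y|\le(8n^{3/2}+4n^2)\tau K .
\]
By the Courant--Fischer theorem, this bounds the relative error of every
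eigenvalue. We have proved the following lemma.

\begin{lemma}\label{lem:suff}
Let $D$ be admissible, and let $K=\max|\lambda_i|/\min|\lambda_i|$. If the
roots are positive, one may instead take $K=\prod_{j<n}d_j/\lambda_j$. Then
$\err(u,D,T)\le10n^2K\tau$. In particular, $\err(u,D,T)\le\eps$ if
\[
T\ge\log\kappa_{t+1}(u)+2t+2\log K+4\log n+7 .
\]
\end{lemma}

A large condition number does not by itself prove that the actual error is
large. For that we use the fact that Horner's rule cannot return a value that
is tiny but nonzero.

\begin{lemma}\label{lem:fail}
Let $D$ be admissible and $\err(u,D,T)\le\gamma$. If
\begin{equation}\label{small}
\prod_{i=1}^n\bigl(|1-d_j/\lambda_i|+\gamma\bigr)<2^{-T-2},
\end{equation}
then $d_j$ is an eigenvalue of $\hat A$. Consequently,
$|d_j-\lambda_i|\le\gamma|\lambda_i|$ for some $i$.
\end{lemma}

\begin{proof}
Expanding the determinant and using (\ref{small}), we get
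\begin{equation}\label{detA}
\hat\zeta_j^2|v'(d_j)|=|\det(d_jI-\hat A)|
=\prod_i|d_j-\hat\lambda_i|<2^{-T-2}|a_0| .
\end{equation}
Suppose that $\hat\zeta_j\ne0$. The last step of Horner's rule rounds a nonzero
sum $y+a_0$ with $y\in\F_T$. If $|y|\le|a_0|/2$, then $|y+a_0|\ge|a_0|/2$.
Otherwise, by (F1), both terms are multiples of a power of two exceeding
$2^{-T-1}|a_0|$. In both cases $|y+a_0|\ge2^{-T-1}|a_0|$. Therefore
\[
\hat\zeta_j^2|v'(d_j)|\ge(1-2^{-T})^{2n}|y+a_0|\ge2^{-T-2}|a_0|,
\]
contrary to (\ref{detA}). Hence $\hat\zeta_j=0$.
\end{proof}

\subsection{Coefficients of bounded range}\label{sec:range}

\begin{theorem}\label{thm:range}
Let $u\in\RR(n,t)$ have range $E$, and put $L=t+E+\log(n+1)$. Then
\begin{equation}\label{kapparange}
\log\kappa_b(u)\le\sqrt{2nbL}+b+n .
\end{equation}
For every admissible $D$, we have $\err(u,D,T)\le\eps$ if
\[
T\ge\sqrt{2n(t+1)L}+3t+4E+n+4\log n+12 .
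\]
If $E=O(t)$, then $n=O(t)$ and the right-hand side is $O(t\sqrt n)$.
\end{theorem}

\begin{proof}
By (F1), there is a power of two $H$ such that $Hu$ has integer coefficients of
modulus less than $2^{t+E}$. Its discriminant is a nonzero integer. We have
$|\lambda|+|\lambda'|\le(1+\lambda^2)^{1/2}(1+\lambda'^2)^{1/2}$ and
$\prod_i(1+\lambda_i^2)=|u(\sqrt{-1})|^2$. Hence
\begin{equation}\label{disc}
1\le H^{n-1}\prod_{i<k}|\lambda_i-\lambda_k|
\le2^{(n-1)L}\prod_{i<k}\chi(\lambda_i,\lambda_k).
\end{equation}

Next, for every $x\in\mathbb C$,
\begin{equation}\label{triangle}
\chi(\lambda,\lambda')\le2\max\bigl(\chi(x,\lambda),\chi(x,\lambda')\bigr).
\end{equation}
Indeed, $\chi$ is unchanged when both arguments are inverted, so we may assume
$|x|^2\le|\lambda\lambda'|$. Then $2|x|\le|\lambda|+|\lambda'|$, and
(\ref{triangle}) follows from the triangle inequality.

Fix $x$ and put
$y_i=\max\bigl(0,\min(b,-\log\chi(x,\lambda_i))-1\bigr)$. Renumber the roots so
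that $y_1\ge\dots\ge y_n$. By (\ref{triangle}),
$-\log\chi(\lambda_i,\lambda_k)\ge y_k$ for $i<k$. So (\ref{disc}) gives
$\sum_k(k-1)y_k\le nL$. The sum $Y=\sum_ky_k$ therefore satisfies
\[
Y^2=\sum_ky_k^2+2\sum_{i<k}y_iy_k\le bY+2bnL .
\]
Thus $Y\le b+\sqrt{2nbL}$, which proves (\ref{kapparange}).

Cauchy's root bound gives $\max|\lambda_i|/\min|\lambda_i|\le2^{2E+2}$, so the
second claim follows from Lemma \ref{lem:suff}. Finally,
$2^n|a_0|\le\prod_i(1+\lambda_i^2)\le(n+1)^2\max_k|a_k|^2$ gives
$n\le2E+2\log(n+1)$.
\end{proof}

\subsection{Positive roots and arbitrary range}\label{sec:positive}

The bound (\ref{kapparange}) grows with both $n$ and $E$. We now show that, for
positive roots, $\kappa_b(u)$ has a bound that depends on neither. For $\rho>0$
let
\[
V=V(\rho)=\sum_{i=1}^n\frac{\rho\lambda_i}{(\rho+\lambda_i)^2},
\]
a smoothed count of the roots near $\rho$. If $V$ is large, the moduli of the
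coefficients vary so smoothly that a certain determinant formed from them is
extremely small. But this determinant is nonzero and its entries have short
mantissas, so it cannot be too small. The comparison is modelled on P\'olya's
use of Hankel determinants for integer power series \cite{Pol28}.

Assume $V\ge8$. We use the standard probabilistic reading of the coefficients
(see \cite{Pit97}). Put $p_i=\rho/(\rho+\lambda_i)$ and
$\pi_j=|a_j|\rho^j/\tilde u(\rho)$. Then
\[
P(w)=\sum_j\pi_jw^j=\prod_i(1-p_i+p_iw).
\]
So $\pi$ is the distribution of a sum of independent Bernoulli variables. It
has variance $V$ and mean $\mu=\sum_ip_i\in[V,n-V]$. Put $k=\lfloor\mu\rfloor$,
$l=\lfloor V/8\rfloor$, and
\[
\Delta=\det(\pi_{k+r-s})_{0\le r,s<l}.
\]

\emph{Upper bound for $\Delta$.} Replace row $r$ by the $r$th difference of
rows $0,\dots,r$. This leaves $\Delta$ unchanged. The new row $r$ consists of
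consecutive coefficients of $(1-w)^rP(w)$. On the unit circle,
\[
|P(w)|^2=\prod_i\bigl(1-p_i(1-p_i)|1-w|^2\bigr)\le e^{-V|1-w|^2}.
\]
By Parseval's identity, the Euclidean norm of the new row is at most
\[
\max_{y\ge0}y^re^{-Vy^2/2}=\Bigl(\frac r{eV}\Bigr)^{r/2}
\le(8e)^{-r/2}\le e^{-3r/2}.
\]
Hadamard's inequality gives
\begin{equation}\label{upperDelta}
|\Delta|\le e^{-3l(l-1)/4}.
\end{equation}

\emph{Size of the entries.} Let $|j-k|<l$. Then $|j-\mu|\le l\le V/8$ and
$0<j<n$. The function $\psi(s)=\ln P(e^s)$ has $\psi(0)=0$, $\psi'(0)=\mu$,
$\psi''(0)=V$ and $|\psi'''|\le\psi''$. Hence
$Ve^{-|s|}\le\psi''(s)\le Ve^{|s|}$. Choose $s$ with $\psi'(s)=j$. Then
$V(1-e^{-|s|})\le V/8$, so $e^{|s|}\le8/7$ and $|s|\le1/7$.

The numbers $\pi'_i=\pi_ie^{si-\psi(s)}$ again form the distribution of a sum
of independent Bernoulli variables, with mean $j$ and variance at most $8V/7$.
If the mean of such a sum is an integer, then it is a most probable value
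\cite{Dar64}. Chebyshev's inequality now gives
\[
\pi'_j\ge\frac{3/4}{4\sqrt{8V/7}+1}\ge\frac1{8\sqrt V}.
\]
By convexity $\psi(s)\ge s\mu$, and so
\begin{equation}\label{entries}
\pi_j\ge\pi_j'e^{-s(j-\mu)}\ge\frac{e^{-l/7}}{8\sqrt V}.
\end{equation}

\emph{Lower bound for $\Delta$.} The determinant $\Delta$ is
$(\rho^k/\tilde u(\rho))^l$ times $\Delta_0=\det(|a_{k+r-s}|)$, and the same
factor relates the $l!$ terms of their expansions. The $|a_j|$ are the
elementary symmetric functions of the roots. By the dual Jacobi--Trudi identity
\cite[I.3]{Mac95}, $\Delta_0$ is the Schur polynomial in
$\lambda_1,\dots,\lambda_n$ of the rectangle with $n-k$ rows and $l$ columns.
Hence $\Delta_0>0$.

By (F1), each term of $\Delta_0$ is an integer multiple of a power of two that
exceeds $\eps^l$ times the modulus of that term. The sum $\Delta_0$ is a
positive multiple of the smallest of these powers. With (\ref{entries}), this
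gives
\begin{equation}\label{lowerDelta}
\Delta\ge\Bigl(\frac{\eps\,e^{-l/7}}{8\sqrt V}\Bigr)^l .
\end{equation}

These estimates lead to the following theorem.

\begin{theorem}\label{thm:positive}
Let $t\ge16$, and let $u\in\RR(n,t)$ have positive roots. Then every interval
$[x,2x]$ contains at most $66t$ roots, and
\[
\log\kappa_b(u)\le86\,tb .
\]
For admissible $D$ and $K=\prod_{j<n}d_j/\lambda_j$, we have
$\err(u,D,T)\le\eps$ if
\[
T\ge92t^2+2\log K+4\log n .
\]
\end{theorem}

\begin{proof}
If $V\ge8$, then (\ref{upperDelta}) and (\ref{lowerDelta}) give
\[
\tfrac34(l-1)\le t\ln2+l/7+\ln(8\sqrt V).
\]
Since $l>V/8-1$, it follows that $0.075V\le0.7t+3.5+\frac12\ln V$. This is false
for $V\ge16t$ and $t\ge16$. Hence $V(\rho)<16t$ for every $\rho$. A root in
$[\rho/\sqrt2,\rho\sqrt2]$ contributes at least $\sqrt2/(1+\sqrt2)^2>16/66$ to
$V(\rho)$, which proves the first claim.

For $0\le y\le1$ we have $\min(b,-\log y)\le\frac43b(1-y^2)$. This is clear for
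$y\le1/2$, and follows from convexity in $y^2$ for $y\ge1/2$. Let
$\rho=|x|>0$. Then $\chi(x,\lambda_i)\ge\chi(\rho,\lambda_i)$ and
$1-\chi(\rho,\lambda_i)^2=4\rho\lambda_i/(\rho+\lambda_i)^2$. Summing over $i$
gives $\log\kappa_b(u)\le\frac{16}3b\sup_\rho V(\rho)\le86tb$. The last claim
follows from Lemma \ref{lem:suff}.
\end{proof}

\begin{remark}
The second recommended nodes are the roots of $nu-xu'$. By Vi\`ete's formula,
they have $K=n\lambda_n/\sum_i\lambda_i\le n$. So, if they remain admissible
when rounded down, $92t^2+6\log n$ bits suffice.
\end{remark}

\begin{remark}
The bound on $\kappa_b$ does not use the distinctness of the roots. If multiple
roots are allowed, $(x-1)^t$ shows that the order $tb$ is sharp. If complex
roots are allowed, no bound in terms of $t$ and $b$ exists: the polynomial
$\prod_{k<m}(x^{2^k}-1)$ has coefficients $\pm1$ and an $m$-fold root.
\end{remark}

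\subsection{Choosing $u$}\label{sec:lower}

We now construct the hard inputs. We multiply a polynomial $p$ with a tight
cluster of real roots by a polynomial $g$ with many large, well spaced roots.
We then perturb $g$, but not $p$, so that most coefficients of the product
become floating-point numbers. The remaining coefficients are so small that
rounding them does not disturb the cluster. The perturbation feeds each
rounding error forward, in the manner of noise-shaping quantizers \cite{DD03}.
We make no attempt to optimize the constants.

Let $n,t,b$ be integers with
\begin{equation}\label{params}
n\ge2^{16},\qquad(\log t)^3\le b\le t,\qquad t/b\le n\le t\,b^{1/3}.
\end{equation}
In particular, $n\le t^{4/3}$ and $t\ge2^{12}$. Put
\begin{gather*}
\gamma=2^{-b},\qquad\delta=16n\gamma,\qquad
m=\Bigl\lfloor\tfrac1{128}\sqrt{nt/b}\Bigr\rfloor,\qquad N=n-m,\\
\sigma=\lceil mb/N\rceil,\qquad R=2^{\sigma+1},\qquad h=16/t,\qquad
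\nu_i=Re^{ih},\qquad S=N\nu_N .
\end{gather*}
Then $2\le m\le n/128$, $R\ge4$ and $n\delta\le2^{-b/2}$. Also,
(\ref{params}) gives $m\le t/(128\log t)$ and $mn/t\le t/128$. Hence
\begin{equation}\label{budget}
m\log(8S)\le m(\log n+5)+\frac{2m^2b}n+\frac{24mn}t
\le\frac{2t}{128}+\frac{2t}{128^2}+\frac{24t}{128}<\frac t4 .
\end{equation}
Define
\[
p(x)=\prod_{i=1}^m(x-1-i\delta)=\sum_kp_kx^k,\qquad
g(x)=\prod_{i=1}^N(x-\nu_i)=\sum_jg_jx^j .
\]
We have $|p_0|\ge1$ and $\sum_k|p_k|\le3^m$. The elementary symmetric functions
of positive numbers satisfy $e_{k+1}\le e_1e_k$, so $|g_{j-1}|\le S|g_j|$ for
$1\le j\le N$.

\emph{The coefficients.} Let $\fl$ denote rounding to nearest in $\F_t$. Put
$f_N=1$ and $f_j=0$ for $j<0$. For $j=0,\dots,N-1$ in turn, put
\[
y_j=p_0g_j+\sum_{k=1}^mp_kf_{j-k},\qquad
f_j=g_j+\frac{\fl(y_j)-y_j}{p_0}.
\]
Let $f(x)=\sum_{j=0}^Nf_jx^j$. For $j<N$, the coefficient of $x^j$ in $pf$ is
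exactly $\fl(y_j)$. Let $u$ be obtained from $pf$ by rounding its other
coefficients. Then $u$ is monic of degree $n$, with coefficients in $\F_t$.

Put $\theta=2\eps(8S)^m$. By (\ref{budget}), $\theta\le2^{1-3t/4}<1$. If
$|f_i|\le2|g_i|$ for $0\le i<j$, then $|y_j|\le2(3S)^m|g_j|$. By induction,
\begin{equation}\label{fg}
|f_j-g_j|\le\theta|g_j|,\qquad0\le j\le N .
\end{equation}
Only the coefficients of index at least $N$ were rounded, so for $x>0$,
\begin{equation}\label{tail}
|u(x)-p(x)f(x)|\le2\eps\,\tilde p(x)\sum_{j=N-m}^N|g_j|x^j .
\end{equation}

\emph{The roots.} Consider the $n$ disjoint intervals
\begin{equation}\label{intervals}
\bigl(1+(i-\tfrac14)\delta,\,1+(i+\tfrac14)\delta\bigr),\ \ 1\le i\le m,
\qquad\bigl(\nu_ie^{-h/4},\,\nu_ie^{h/4}\bigr),\ \ 1\le i\le N .
\end{equation}
The product $pg$ changes sign across each of them. Let $x$ be an endpoint of
one of them. We claim that
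\begin{equation}\label{tail2}
|u(x)-p(x)f(x)|\le\theta\,|p(x)|\,\tilde g(x).
\end{equation}
For an interval of the second kind, $x\ge4$. Hence
$\tilde p(x)\le3^m|p(x)|$, and (\ref{tail2}) follows from (\ref{tail}). For an
interval of the first kind, $1\le x\le2$. The right-hand side of (\ref{tail})
is then at most $2\eps4^m(m+1)S^m2^N\le\theta2^N$, while
\[
|p(x)|\,\tilde g(x)\ge(\delta/4)^mR^N\ge2^{-mb}\,2^{(\sigma+1)N}\ge2^N .
\]
This proves (\ref{tail2}).

Next, $\cond(g,x)=\prod_i\coth\bigl(\frac12|\ln(x/\nu_i)|\bigr)$. For both
kinds of endpoint, the $k$th smallest of the numbers $|\ln(x/\nu_i)|$ is at
least $(2k-1)h/4$. The function $\ln\coth(y/2)$ is positive, decreasing and
convex, so its midpoint sums are at most its integral. Therefore
\[
\ln\cond(g,x)\le\frac2h\int_0^\infty\ln\coth\frac y2\,dy
=\frac{\pi^2t}{32}<\frac t2\ln2 .
\]
Together with (\ref{fg}) and (\ref{tail2}), this gives
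\[
|u(x)-p(x)g(x)|\le2\theta\,2^{t/2}|p(x)g(x)|<|p(x)g(x)| .
\]
Thus $u$ has exactly one root in each interval (\ref{intervals}). In
particular, $u\in\RR(n,t)$.

\begin{theorem}\label{thm:lower}
Let (\ref{params}) hold, and put $T_0=\sqrt{ntb}/400$. There is a polynomial
$u\in\RR(n,t)$ with positive roots and range $E\le t/4+n+24n^2/t$ such that:
\begin{enumerate}
\item[(a)] both sets of recommended nodes, rounded up or down to $\F_t$, are
$2^{-b}$-distant;
\item[(b)] $\log\kappa_b(u)\ge T_0$, and $\log\cond(u,d_1)\ge T_0$ for all
interlacing nodes;
\item[(c)] for every $T\le T_0$, $T$ bits fail for $u$ at accuracy $2^{-b}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $u$ as constructed. By (\ref{intervals}),
$\lambda_{j+1}-\lambda_j\ge\delta\lambda_{j+1}/4=4n\gamma\lambda_{j+1}$ for all
$j$. At the critical point $\xi\in(\lambda_j,\lambda_{j+1})$ we have
$\sum_i(\xi-\lambda_i)^{-1}=0$. So $\xi$ is at distance at least
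$(\lambda_{j+1}-\lambda_j)/n$ from both ends, and
\[
\xi-\lambda_j\ge4\gamma\xi,\qquad\lambda_{j+1}-\xi\ge4\gamma\lambda_{j+1}.
\]
The same argument for the reciprocal roots gives these two inequalities for the
second recommended nodes. Rounding moves $\xi$ by at most
$2\eps\xi\le2\gamma\xi$. This proves (a).

Let $\lambda_1<d_1<\lambda_2$. For $i\le m$ we have
\[
\chi(d_1,\lambda_i)\le|1-d_1/\lambda_i|+\gamma\le m\delta\le2^{-b/2}.
\]
Since the roots are positive, $\cond(u,d_1)=\prod_i\chi(d_1,\lambda_i)^{-1}$.
Hence $\cond(u,d_1)$ and $\kappa_b(u)$ are at least $2^{mb/2}$. Moreover,
$mb/2\ge\sqrt{ntb}/384>T_0+3$. This proves (b).

For $i>m$ we have $|1-d_1/\lambda_i|\le1$. So the product in (\ref{small}) with
$j=1$ is at most $2^{-mb/2}(1+\gamma)^n\le2^{1-mb/2}<2^{-T_0-2}$. Now (c)
follows from (a) and Lemma \ref{lem:fail}.

Finally, replace $u(x)$ by $R^{-n}u(Rx)$. The arguments above still apply,
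since $R$ is a power of two and they depend only on ratios of roots and nodes.
Now $m$ roots lie in $[1/R,1]$ and $N$ roots lie in $[1,e^{nh}]$. The moduli of
the coefficients therefore lie between $R^{-m}$ and $2^ne^{n^2h}$. By
(\ref{budget}), $R^m\le2^{t/4}$, which gives the bound on $E$.
\end{proof}

For $n\le t$ these polynomials have range at most $26t$. So (b) and
(\ref{kapparange}) show that the largest value of $\log\kappa_b$ for this range
has order $\sqrt{ntb}$, whenever (\ref{params}) holds and $n\le t$.

Taking $b=\lfloor t/2\rfloor$ in (c) gives the lower bound $\Omega(t\sqrt n)$.
At $n=\lfloor tb^{1/3}\rfloor$ it becomes $\Omega(t^{5/3})$. For
$800^2\le n\le t$, taking $b=\lceil\max(800^2t/n,\log^3t)\rceil$ shows that
$2t$ bits can give fewer than $b$ correct bits.

\begin{remark}
For unrestricted range, our bounds do not match. The supremum of
$\log\kappa_t(u)$ over all $n$ and all $u\in\RR(n,t)$ with positive roots is
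$\Omega(t^{5/3})$ and $O(t^2)$. We do not determine its order. We also leave
open whether Theorem \ref{thm:positive} extends to roots of both signs.
\end{remark}

\subsection{The constant for fixed degree}\label{sec:fixed}

We use the following special case of \cite[Lemma 4]{BBG10}, applied in degree
$n-1$.

\begin{lemma}[Beresnevich, Bernik and G\"otze]\label{lem:BBG}
For every $n\ge3$ there are $c_0,\eta>0$ with the following property. Let
$0<\xi_0\le\dots\le\xi_{n-1}$ have product $1$, with $\xi_0<\eta$ and
$\xi_{n-1}>1/\eta$. Then there are $x_0\in[1/4,1/2]$ and linearly independent
$P_1,\dots,P_n\in\mathbb Z[x]$ of degree $n-1$ such that
$|P_r^{(i)}(x_0)|\le c_0\xi_i$ for all $r$ and $0\le i<n$.
\end{lemma}

\begin{theorem}\label{thm:fixed}
Fix $n\ge3$, and consider the polynomials in $\RR(n,t)$ with all roots in
$[1/4,1]$. Let $m$ be the largest integer with $m(m+1)\le2n$, so that
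$m>\sqrt{2n}-3/2$.
\begin{enumerate}
\item[(a)] Let $1\le k<m$ and $k/m<s<1$. For all large $t$, there is such a
polynomial for which every precision $T\le kt$ fails at accuracy $\eps^s$.
\item[(b)] Let $k>\sqrt{2n}+3$. For all large $t$ and $T\ge kt$, we have
$\err(u,D,T)\le\eps$ for every such polynomial and every admissible $D$.
\end{enumerate}
In particular, twice the working precision is insufficient in every degree
$n\ge6$ once $t$ is large.
\end{theorem}

\begin{proof}
For these polynomials $E\le3n$ and $\lambda_n/\lambda_1\le4$. So (b) follows
from (\ref{kapparange}) and Lemma \ref{lem:suff}.

For (a), choose $s'$ with $k/m<s'<s$, and put
\[
\delta=\eps^{s'},\qquad Q=\delta^{-m(m+1)/(2n)}\le1/\delta,\qquad
\xi_i=Q\,\delta^{\max(m-i,0)} .
\]
Since $2\le m\le n-1$, Lemma \ref{lem:BBG} applies for large $t$. Fix a monic
polynomial $w$ of degree $n-m$ with distinct roots in $(3/4,1)$. There are real
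numbers $y_r$ such that
\[
U(x):=w(x)\prod_{i=1}^m(x-x_0-i\delta)=x^n+2^{n+1}\eps\sum_{r=1}^ny_rP_r(x).
\]
Define $u$ by rounding each $y_r$ to an integer. As $t\to\infty$,
\[
(u-U)^{(i)}(x_0)=O(\eps\xi_i)=o\bigl(\delta^{\max(m-i,0)}\bigr),\qquad0\le i<n .
\]
In particular, the coefficients of $u-U$ tend to zero. The coefficients of $u$
are thus multiples of $2^{n+1}\eps$ of modulus less than $2^{n+1}$, so they lie
in $\F_t$.

By Taylor's formula, $u-U=o(\delta^m)$ at the points $x_0+(i\pm\frac14)\delta$,
$1\le i\le m$. At these points $|U|=\Omega(\delta^m)$. Hence $u$ has a root
within $\delta/4$ of each $x_0+i\delta$. It also changes sign near each root of
$w$. Thus $u\in\RR(n,t)$, and its roots lie in $[1/4,1]$ with gaps at least
$\delta/2$.

Put $\gamma=\eps^s=o(\delta)$. The rounded midpoints of the gaps are
$\gamma$-distant. For any admissible nodes, the product in (\ref{small}) with
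$j=1$ is $O(\delta^m)=o(2^{-kt})$. Lemma \ref{lem:fail} completes the proof.
\end{proof}

\section{Numerical Example}\label{sec:example}

The lower bounds above are for large $t$. The next example shows the same
failure in IEEE double precision, $t=53$. It can be checked by hand.

\begin{example}
Let $Q=2^{22}$, $B=45\cdot2^{20}$, $C=9\cdot2^{-26}$, and
\[
u(x)=(x-1)^5(x^2-Q)(x^2-4Q)(x^2-9Q)+Bx^5(x-1)^3-Cx^9(x-1).
\]
Its coefficients are
\[
\begin{array}{ll}
a_{11}=1,&a_5=-70Q+490Q^2-36Q^3-B,\\
a_{10}=-5-C,&a_4=14Q-490Q^2+180Q^3,\\
a_9=10-14Q+C,&a_3=245Q^2-360Q^3,\\
a_8=-10+70Q+B,&a_2=-49Q^2+360Q^3,\\
a_7=5-140Q+49Q^2-3B,&a_1=-180Q^3,\\
a_6=-1+140Q-245Q^2+3B,\quad&a_0=36Q^3 .
\end{array}
\]
Each has the form $M2^e$ with an integer $|M|<2^{52}$. Take $e=-26$ for
$a_{10},a_9$; $e=0$ for $a_8,a_7,a_6$; $e=20$ for $a_5$; $e=22$ for $a_4$; and
$e=44$ for $a_3,\dots,a_0$. So $u$ is stored exactly.

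At the points $x=\pm(i+\frac12)2^{11}$, $0\le i\le3$, divide $u$ by $(x-1)^5$.
The first term then exceeds $2^{69}$ in modulus, and the other two are below
$2^{65}$. Hence $u$ has six real roots of modulus greater than $2^{10}$.

Put $\delta=2^{-24}$ and $x=1+\delta y$. For $|y|\le3$,
\begin{equation}\label{local}
-\frac{u(x)}{36Q^3\delta^5}=y^5(1+\eta_1)-5y^3(1+\eta_2)+4y(1+\eta_3),
\qquad|\eta_i|<2\cdot10^{-6}.
\end{equation}
This differs from $q(y)=y(y^2-1)(y^2-4)$ by less than $10^{-3}$. So the other
five roots are also real. They lie within $0.01\delta$ of the points
$1+k\delta$, $k=-2,\dots,2$, and admissible nodes exist.

Take any admissible nodes that include a point $d=1+\delta y$ with
$0.3\le y\le0.7$. Both recommended choices place a node there. Indeed, $q(0.5)$
exceeds $q(0.3)$ and $q(0.7)$ by more than $0.1$, so by (\ref{local}) both
$u(x)$ and $u(x)/x^{11}$ have a critical point well inside this interval.

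Let $\gamma=2^{-26}=\delta/4$. Then $d$ is not within relative distance
$\gamma$ of any root. The product in (\ref{small}) for this node is at most
\[
1.001^6\,\delta^5\prod_{k=-2}^2\bigl(|y-k|+0.27\bigr)
\le1.001^6\cdot0.77^2\cdot1.77^2\cdot2.97\cdot2^{-120}<2^{-117}.
\]
By Lemma \ref{lem:fail},
\[
\err(u,D,T)>2^{-26}\approx1.5\cdot10^{-8}\qquad\text{for }53\le T\le115 .
\]
This covers twice the working precision, $T=106$, and IEEE quadruple precision,
$T=113$. It does not contradict \cite[Theorem 2]{JS15}, because the hypothesis
$\cond(u,d_j)\le1/\eps$ fails here. It shows that the conditioning hypotheses
of that theorem cannot be dropped.
\end{example}

\end{document}
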